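# Optimal Online Allocation Algorithms from a Single Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms that sell ad slots, computing time or seats must commit scarce resources to one request at a time, while demand changes in unknown ways. Often the only guide is a single past trace. This paper studies the allocation of $m$ resources to $T$ independent requests with unknown and unrelated distributions, given one sample from each distribution.

We give an algorithm that never exceeds a budget and earns a $1-O(\sqrt{\log(2m)/B})$ fraction of the expected hindsight optimum, where $B$ is the smallest budget. This rate is optimal, even among algorithms that know the distributions. Budgets of order $\varepsilon^{-2}\log(2m)$ therefore suffice for a $(1-\varepsilon)$-approximation, improving the $\tilde O(\varepsilon^{-6})$ bound of Ghuge, Singla and Wang. We also obtain a posted-price mechanism for budgets of order $\varepsilon^{-2}\log(mT)$. For constraints of arbitrary sign, we obtain $O(\sqrt T)$ regret and $O(\sqrt{T\log(mT)})$ violation without Slater's condition.

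Our algorithms run an online method on the shuffled samples, and then serve each real request by the rule that its own sample met. That rule was fixed before either was seen, so the two runs differ by a symmetric martingale. No uniform convergence over prices is needed.

## 1 Introduction

Online resource allocation underlies budget pacing in advertising, admission control and network revenue management. Each arriving request can be served in several ways, with different rewards and different demands on $m$ shared resources, and the choice is irrevocable. Normalize single demands to be at most one, and let $B$ be the smallest budget. When requests arrive in random order, the best achievable fraction of the hindsight optimum is $1-\Theta(\sqrt{\log(2m)/B})$ [AWY14, KRTV18].

Demand is rarely stationary, and early requests may say nothing about later ones. The *single-sample model* gives every request its own distribution and shows the learner one draw from each, such as yesterday's trace. This is far too little data to learn any of the distributions.

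Near-optimal algorithms nevertheless exist for one resource [AKW14, BKMSW23]. For many resources, Ghuge, Singla and Wang [GSW25] obtained a $(1-\varepsilon)$-approximation with budgets polynomial in $1/\varepsilon$ and $\log(mT/\varepsilon)$. Their requirement is of order $\varepsilon^{-6}$ up to logarithms, whereas the lower bound is of order $\varepsilon^{-2}\log m$. This left open whether one sample can be as good as full knowledge of the distributions.

We also consider *signed* constraints, which a request may tighten or relax. Examples are return-on-spend targets and minimum delivery guarantees.

### 1.1 Results and Techniques

The following theorem closes the gap.

**Theorem 1.1 (Informal; see Theorems 5.1 and 5.2).** *With one sample per request and arbitrary nonnegative rewards, the optimal competitive ratio is $1-\Theta(\sqrt{\log(2m)/B})$. Knowing the distributions does not improve this rate.*

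The guarantee does not depend on $T$, on the number of options per request, or on the range of the rewards. It holds even if the arrival order is chosen by an adversary who sees all the randomness.

We reach it in three steps.

- Algorithm 3.1 handles signed constraints with regret $O(\sqrt T)$ and violation $O(\sqrt{T\log(mT)})$.
- Algorithm 4.1 enforces budgets exactly, with ratio $1-O(\sqrt{\log(mT)/B})$. Its item prices are all fixed before the first arrival.
- Algorithm 5.1 converts *any* random-order algorithm into a single-sample algorithm, and loses only $O(\sqrt{\log(2m)/B})$ in the ratio.

The first difficulty is overfitting. A plan optimized on all the samples is correlated with each of them, and uniform convergence over price vectors costs a polynomial in $m$. We avoid both by making a *dry run* of an online algorithm on the shuffled samples, keeping its whole sequence of decision rules. Shuffling makes the dry run nearly optimal. Because the algorithm is online, each rule is independent of the sample it is applied to, and it performs equally well on the matching real request.

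The second difficulty is overflow. A safety margin of order $\sqrt{B\log(2m)}$ is exhausted with probability $(2m)^{-O(1)}$, which does not vanish as $B$ grows. The requests then turned away might carry most of the reward. We therefore split each budget into accounts according to reward per unit of resource, and size the accounts from the dry run. The overflow probability of an account falls much faster than the value of its contents rises.

### 1.2 Related Work

Allocation under i.i.d. or randomly ordered arrivals has a long history [AWY14, AD15, GM16, KRTV18, DJSW19]. We use the algorithm of Kesselheim, Radke, Tönnis and Vöcking [KRTV18] as a black box. The lower bound is essentially due to [AWY14, DJSW19], and we include a short version for completeness.

In the single-sample model, Azar, Kleinberg and Weinberg [AKW14] achieve $1-O(1/\sqrt B)$ for one resource with unit demands. They reserve slots according to sample values, which is a precursor of our accounts. Balseiro et al. [BKMSW23] obtain $\tilde O(\sqrt T)$ regret for one budget. The closest work is [GSW25], which tracks an estimated consumption plan with exponential prices. As there, our posted prices need only a crude estimate of the reward scale. That paper also treats corrupted inputs, which we do not.

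Two recent papers assume more structure. Feng, Jiang and Wang [FJW26] have finitely many consumption types whose reward distributions do not change over time. Xu et al. [XSGYJ26] obtain $O(\log^2T)$ regret for online linear programs under additional regularity conditions. Gupta and Molinaro [GM26] study mixed packing and covering from samples; we make no quantitative comparison with that work.

Running a random-order algorithm on the samples, and coupling each request with its sample, is an idea of Gupta, Kehne and Levin [GKL24]. They use it to bound the expected cost of covering problems, where a solution can always be repaired by buying more. Hard budgets additionally require control of total consumption and of the reward lost to overflow. For the former we use de la Peña's inequality for conditionally symmetric martingales [dlP99].

For signed constraints, Feng, Padmanabhan and Wang [FPW23] treat i.i.d. return-on-spend bidding with an unbounded multiplicative dual variable. They observe that a best response limits the violation in a round to the reciprocal of that variable. Lemma 4.1 uses this observation and their last-crossing argument. General constraints in stationary and adversarial models are studied under Slater's condition in [CSCM26], and without it, for online convex optimization, in [YLL26].

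## 2 Preliminaries

A *request* is a finite nonempty set of *options* $o=(r,c)$, with reward $r\ge0$ and cost vector $c\in[-1,1]^m$. There are $T\ge2$ unknown distributions $\mathcal P_1,\dots,\mathcal P_T$. The real request $\gamma_t$ and the sample $\tilde\gamma_t$ are drawn from $\mathcal P_t$, and all $2T$ draws are independent.

The algorithm first sees all the samples. The real requests then arrive one at a time with their indices, and it must pick an option from each on arrival. Our guarantees hold for every arrival order, including orders that depend on the requests and on the algorithm's coins.

**The budget problem.** Costs lie in $[0,1]^m$, and each request contains the null option $(0,\mathbf 0)$. The total cost must be at most $B\mathbf 1$ in every outcome, where $B\ge1$. Unequal budgets reduce to this case by scaling each resource. The hindsight optimum is
$$\mathsf{Opt}(\gamma)=\max\Big\{\sum_t r_t:\ (r_t,c_t)\in\operatorname{conv}(\gamma_t),\ \sum_tc_t\le B\mathbf 1\Big\},$$
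and we assume its mean is finite. An algorithm has *competitive ratio* $\alpha$ if its expected reward is at least $\alpha\,\mathbb E\,\mathsf{Opt}(\gamma)$. Because of the null option, any selection can be scaled by a factor in $[0,1]$.

**The signed problem.** Rewards lie in $[0,1]$, and the goal is total cost at most $\mathbf 0$. The benchmark $\mathsf{Fluid}$ is the supremum of $\sum_t\mathbb E\,r_t^*$ over rules $\gamma_t\mapsto(r^*_t,c^*_t)\in\operatorname{conv}(\gamma_t)$ with $\sum_t\mathbb E\,c_t^*\le\mathbf 0$. We assume only that such rules exist. By conditioning on $\gamma_t$, this benchmark dominates every clairvoyant policy that is feasible in expectation.

The *regret* is $\mathsf{Fluid}$ minus the expected reward. The *violation* is the positive part of the largest coordinate of the total cost.

**Analysis setup.** We generate the input in two stages. First draw two independent copies $\gamma_t^0,\gamma_t^1$ from each $\mathcal P_t$, and call this collection $\Gamma$. Then toss a fair coin for each $t$ to decide which copy is real.

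In the budget problem, let $U$ be the hindsight optimum of all $2T$ requests with budget $B$. It is a function of $\Gamma$, and
$$\max\{\mathsf{Opt}(\gamma),\mathsf{Opt}(\tilde\gamma)\}\le U\le\mathsf{Opt}(\gamma)+\mathsf{Opt}(\tilde\gamma),\qquad\text{so}\quad\mathbb E\,U\le2\,\mathbb E\,\mathsf{Opt}(\gamma).\tag{2.1}$$

We use two standard tail bounds. Both hold for independent terms and for sampling without replacement [Hoe63].

- *Hoeffding.* An average of $u$ terms in $[-1,1]$ exceeds its mean by more than $\sqrt{2L/u}$ with probability at most $e^{-L}$.
- *Bernstein.* A sum of terms in $[0,1]$ with mean at most $\mu$ exceeds $\mu+2\sqrt{\mu L}+L$ with probability at most $e^{-L}$.

Logarithms are natural. Throughout, $L=3\log(2mT)$ and $u_j=T-j+1$.

## 3 Allocation Under Approximate Signed Constraints

This section introduces the dry run, which all our algorithms share, and applies it to the signed problem.

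**Choosing the options.** Draw a uniform permutation $\sigma$ of $[T]$, and run an online algorithm on $\tilde\gamma_{\sigma(1)},\dots,\tilde\gamma_{\sigma(T)}$. Its random seed and its first $j-1$ inputs determine a *rule* $\pi_j$, which says what it would choose from any request presented at position $j$. Define
$$\tilde o_j=(\tilde r_j,\tilde c_j)=\pi_j(\tilde\gamma_{\sigma(j)}),\qquad o_j=\pi_j(\gamma_{\sigma(j)}).$$
We call $o_j$ the *proposal* for the real request $\sigma(j)$. Real requests never affect the rules, so each proposal can be computed on arrival.

**Updating the prices.** In Sections 3 and 4, the rule $\pi_j$ picks an option maximizing $r-\lambda_j\cdot c$ for a price vector $\lambda_j\ge\mathbf 0$. Ties are broken by a fixed order in which the null option comes first. Given a step size $\eta\le1/4$ and deterministic targets $\rho_j\in[0,1]$, the prices follow
$$\lambda_{j+1,i}=\lambda_{j,i}\big(1+\eta(\tilde c_{j,i}-\rho_j)\big).\tag{3.1}$$
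They are not projected onto a bounded set, because without Slater's condition no bound on the optimal prices is available.

> **Algorithm 3.1** (signed constraints)
>
> 1. Set $\eta=\sqrt{L/T}$, $\lambda_1=\mathbf 1/m$ and $\rho_j=\min\{1,3\sqrt{L/u_j}\}$.
> 2. Make a dry run with the update (3.1).
> 3. Serve every real request with its proposal.

### 3.1 Analysis of Algorithm 3.1

**Theorem 3.1.** *Let $T\ge16L$. Algorithm 3.1 has regret at most $2\sqrt T$. With probability at least $1-1/T$, its violation is at most $15\sqrt{LT}$.*

For $T<16L$, always taking the largest reward meets both bounds. When the constraints can be met with a margin, the violation can be removed without knowing that margin.

**Corollary 3.1.** *Let $\xi=30\sqrt{L/T}$, and suppose some rules have total expected cost at most $-\beta T\mathbf 1$, where $\beta\ge\xi$. Run Algorithm 3.1 on the costs $(c+\xi\mathbf 1)/2$. Its regret is at most $2\sqrt T+30\sqrt{LT}/\beta$, and all original constraints hold with probability at least $1-1/T$.*

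For example, consider second-price auctions with value $v\in[0,1]$, competing bid $p\in[0,1]$, a return-on-spend constraint, and a budget of $b\le1$ per round. Winning is the option $(v,(p-v,p-b))$ and losing is $(0,(0,-b))$. At prices $(\lambda,\mu)$, the bid $(1+\lambda)v/(\lambda+\mu)$ implements the proposal without seeing $p$, as in [FPW23]. One past trace therefore suffices for both constraints, however the market changes over time.

Both results follow from the two lemmas below, and their proofs are in Appendix A.

### 3.2 Bound on the Gap Between the Two Runs

**Lemma 3.1.** *Consider a dry run of any online algorithm. Let $\phi$ be a fixed real function of options, and put $Z_j=\phi(o_j)-\phi(\tilde o_j)$.*

*(a) $\mathbb E[\sum_jZ_j\mid\Gamma]=0$.*

*(b) For every $\zeta>0$,*
$$\mathbb E\Big[\exp\Big(\zeta\sum_jZ_j-\frac{\zeta^2}2\sum_jZ_j^2\Big)\Bigm|\Gamma\Big]\le1.$$

*(c) If $0\le\phi\le h$ and $0<\zeta\le1/h$, then for all $x,b\ge0$,*
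$$\Pr\Big(\sum_jZ_j\ge x,\ \sum_j\phi(\tilde o_j)\le b\Bigm|\Gamma\Big)\le\exp\big(\zeta^2hb-\zeta x/2\big).$$

*Proof.* Condition on $\Gamma$, $\sigma$ and the seed, and reveal the coins in the order $\sigma$. The first $j-1$ coins determine $\pi_j$, and hence the number
$$a_j=\phi(\pi_j(\gamma^0_{\sigma(j)}))-\phi(\pi_j(\gamma^1_{\sigma(j)})).$$
The next coin makes $Z_j$ equal to $a_j$ or $-a_j$ with equal probability. This proves (a). The conditional mean of $\exp(\zeta Z_j-\zeta^2Z_j^2/2)$ is $\cosh(\zeta a_j)e^{-\zeta^2a_j^2/2}\le1$, and iterating gives (b).

For (c), note that
$$Z_j^2\le h\big(\phi(o_j)+\phi(\tilde o_j)\big)=hZ_j+2h\phi(\tilde o_j).$$
On the event in (c), the exponent in (b) is therefore at least $\zeta x/2-\zeta^2hb$. Markov's inequality completes the proof. ∎

### 3.3 Bound on the Reward and Prices of the Dry Run

The next inequality bounds the reward from below and the final prices from above.

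**Lemma 3.2.** *Suppose the price rule is used at positions $j_0,\dots,j_1$, with $\lambda_{j_0}$ determined by the earlier inputs. Fix the samples and any points $(r_t^*,c_t^*)\in\operatorname{conv}(\tilde\gamma_t)$. Let $G$ be the event that*
$$\frac1{u_j}\sum_{l=j}^Tc^*_{\sigma(l)}\le\rho_j\mathbf 1\tag{3.2}$$
*holds for all $j_0\le j\le j_1$. Then, with expectations over $\sigma$,*
$$\mathbb E\sum_{j=j_0}^{j_1}\tilde r_j\ \ge\ \mathbb E\Big[\mathbf 1_G\sum_{j=j_0}^{j_1}r^*_{\sigma(j)}\Big]+\frac1\eta\,\mathbb E\big[\mathbf 1_G\|\lambda_{j_1+1}\|_1-\|\lambda_{j_0}\|_1\big].$$

*Proof.* The choice $\tilde o_j$ is a best response to $\lambda_j$. Together with (3.1), this gives
$$\tilde r_j\ge r^*_{\sigma(j)}+\frac{\|\lambda_{j+1}\|_1-\|\lambda_j\|_1}\eta+\lambda_j\cdot(\rho_j\mathbf 1-c^*_{\sigma(j)}).\tag{3.3}$$

Let $G_j$ be the event that (3.2) holds at positions $j_0,\dots,j$. Both $G_j$ and $\lambda_j$ are determined by $\sigma(1),\dots,\sigma(j-1)$. Given these values, the mean of $c^*_{\sigma(j)}$ is the left side of (3.2). So the last term of (3.3), multiplied by $\mathbf 1_{G_j}$, has nonnegative expectation.

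Multiply (3.3) by $\mathbf 1_{G_j}$ and sum over $j$. The events $G_j$ decrease to $G$, so the middle terms telescope to at least $(\mathbf 1_G\|\lambda_{j_1+1}\|_1-\|\lambda_{j_0}\|_1)/\eta$. Since rewards are nonnegative, $\tilde r_j\ge\mathbf 1_{G_j}\tilde r_j$ and $\mathbf 1_{G_j}r^*_{\sigma(j)}\ge\mathbf 1_Gr^*_{\sigma(j)}$. Taking expectations proves the claim. ∎

## 4 Pricing Under Strict Budget Constraints

We now turn to the budget problem, where rewards are unbounded and their scale is unknown. Multiplicative prices correct a polynomial error in that scale at logarithmic cost, so the largest reward among a few samples is a good enough starting point.

Let $v(\gamma_t)$ be the largest reward in the request $\gamma_t$, and put $\varepsilon=\sqrt{L/B}$. We assume $B\le T$, since otherwise zero prices are optimal. We also assume $\varepsilon\le1/22$, since otherwise the theorem below is vacuous. Then $\varepsilon\ge T^{-1/2}$ and $\varepsilon B\ge2$.

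> **Algorithm 4.1** (posted prices)
>
> 1. Set $n=\lceil\varepsilon T\rceil$. Call position $j$ *active* if $n<j\le T-n$. At all other positions, the rule picks the null option.
> 2. Let $\theta=\max_{j\le n}v(\tilde\gamma_{\sigma(j)})$. Make a dry run using (3.1) on the active positions, with $\eta=\varepsilon$, $\lambda_{n+1}=\varepsilon^2\theta\mathbf 1/m$ and
> $$\rho_j=\min\Big\{1,\ (1-15\varepsilon)\frac BT+3\sqrt{\frac{LB}{Tu_j}}\Big\}.$$
> 3. When request $\sigma(j)$ arrives and $j$ is active, let it take its best option at prices $\lambda_j$ among those that still fit. If $j$ is inactive, give it the null option.

A request cannot influence the prices or the stock offered to it, so the mechanism is truthful.

### 4.1 Analysis of Algorithm 4.1

We first show that the dry run leaves part of every budget unused.

**Lemma 4.1.** *Fix the samples. With probability at least $1-e^{-L}$, the dry run uses at most $(1-4\varepsilon)B$ of every resource.*

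*Proof.* Call a sample *large* if $v(\tilde\gamma_t)>\theta$. If more than $\varepsilon B$ samples are large, then the top $\lfloor\varepsilon B\rfloor+1$ samples all avoid the first $n$ positions. This has probability at most $(1-\varepsilon)^{\varepsilon B}\le e^{-L}$. Assume it does not happen.

If $\theta=0$, only large samples consume anything, and we are done. Otherwise fix a resource $i$, and let $j^\circ$ be the last active position with $\lambda_{j,i}\le\theta T$.

A best response is at least as good as the null option. Hence a sample that is not large satisfies
$$\lambda_{j,i}\tilde c_{j,i}\le\tilde r_j\le\theta,$$
and after $j^\circ$ it consumes at most $1/T$. The consumption from position $j^\circ$ onward is therefore at most $2+\varepsilon B\le2\varepsilon B$.

Let $X$ be the consumption before $j^\circ$. The price has grown by a factor of at most $mT/\varepsilon^2\le e^L$ by that position. For $c,\rho\in[0,1]$,
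$$\log(1+\varepsilon(c-\rho))\ge\varepsilon(c-\rho)-\varepsilon^2(c+\rho).$$
Also $\sum_j\rho_j\le(1-15\varepsilon)B+6\sqrt{LB}=(1-9\varepsilon)B$. Summing the logarithms gives
$$(1-\varepsilon)X\le(1+\varepsilon)(1-9\varepsilon)B+L/\varepsilon\le(1-7\varepsilon)B.$$
Thus $X\le(1-6\varepsilon)B$, and the total is at most $(1-4\varepsilon)B$. ∎

**Theorem 4.1.** *Algorithm 4.1 never exceeds a budget and has competitive ratio at least $1-22\sqrt{L/B}$.*

*Proof.* Feasibility holds by construction. Fix the samples, and apply Lemma 3.2 to their optimal solution scaled by $1-15\varepsilon$.

Active positions have $u_j\ge\varepsilon T$, which implies $L/u_j\le\sqrt{LB/(Tu_j)}$. Bernstein's inequality and a union bound then give $\Pr(G^c)\le mTe^{-L}\le\varepsilon$. Each index is inactive with probability $2n/T\le4\varepsilon$. Finally, $\|\lambda_{n+1}\|_1/\eta=\varepsilon\theta\le\varepsilon\,\mathsf{Opt}(\tilde\gamma)$. The expected reward of the dry run is therefore at least
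$$\big((1-5\varepsilon)(1-15\varepsilon)-\varepsilon\big)\mathsf{Opt}(\tilde\gamma)\ge(1-21\varepsilon)\,\mathsf{Opt}(\tilde\gamma).$$
By Lemma 3.1(a), the proposals have expected reward at least $(1-21\varepsilon)\,\mathbb E\,\mathsf{Opt}(\gamma)$.

Next apply Lemma 3.1(c) to each resource, with $\phi(o)=c_i$, $h=1$, $\zeta=\varepsilon$, $b=B$ and $x=4\varepsilon B$. Each resulting bound is $e^{-L}$. Combined with Lemma 4.1, this shows that, given $\Gamma$, the proposals are jointly feasible except with probability $(m+1)e^{-L}$.

If they are jointly feasible, all of them are served, whatever the arrival order. Otherwise we lose at most $\sum_tv(\gamma_t)\le TU$. By (2.1), the expected loss is at most
$$2T(m+1)e^{-L}\,\mathbb E\,\mathsf{Opt}(\gamma)\le\varepsilon\,\mathbb E\,\mathsf{Opt}(\gamma).\qquad∎$$

## 5 Optimal Allocation Under Strict Budget Constraints

Algorithm 4.1 uses a margin large enough to make overflow very rare. To reach the optimal rate we must tolerate overflow and control which requests it affects. We do so for a dry run of an arbitrary algorithm, and then substitute the following result.

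**Fact 5.1 ([KRTV18]).** *There is a randomized polynomial-time online algorithm with the following property. Given $T$, $B$ and any fixed $T$ requests of the budget problem in uniformly random order, it never exceeds a budget. Its expected reward is at least $1-O(\sqrt{\log(2m)/B})$ times the fractional optimum.*

Set
$$\ell=\log(2m),\qquad\Delta=14\sqrt{B\ell},\qquad D=16m.$$
We assume $B\ge6\Delta$. Otherwise $\sqrt{\ell/B}>1/84$, and the desired ratio is vacuous.

Given a scale $\theta\ge0$, call an option *premium* if $r>\theta\|c\|_\infty$, and *ordinary* otherwise. If an ordinary option has $c_i>0$, its *class on resource $i$* is the least integer $k\ge0$ such that
$$r\le D^{k+1}\theta c_i/B.\tag{5.1}$$
An option may have different classes on different resources.

> **Algorithm 5.1** (reduction to a random-order algorithm $\mathsf A$)
>
> 1. Make a dry run of $\mathsf A$ with budget $B-3\Delta$.
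> 2. Let $\Theta$ be the least integer power of two that is at least $\mathsf{Opt}(\tilde\gamma)$, with $\Theta=0$ if $\mathsf{Opt}(\tilde\gamma)=0$. Classify options at scale $\Theta$.
> 3. Let $\tilde C_{ik}$ be the amount of resource $i$ used in the dry run by ordinary options of class $k$ on $i$. Open an account $(i,k)$ of capacity $\tilde C_{ik}+2^{-k}\Delta$. Open one premium account of capacity $\Delta$.
> 4. When a request arrives, compute its proposal $(r,c)$. A premium proposal needs $\|c\|_\infty$ from the premium account. An ordinary proposal needs $c_i$ from the account of its class on each resource $i$ that it uses.
> 5. If all the required accounts have room, serve the proposal and charge them. Otherwise choose the null option, and call the proposal *blocked*.

Only accounts that are actually used need to be stored.

### 5.1 Analysis of Algorithm 5.1

We bound the reward of blocked proposals separately for the two kinds of option.

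**Lemma 5.1.** *Given $\Gamma$, the expected total reward of blocked ordinary proposals is at most $12U/\sqrt{B\ell}$.*

*Proof.* If $\Theta=0$, ordinary options have no reward. Otherwise $\Theta$ is a power of two that is at most $2U$.

Since $\Theta$ depends on the coins, we treat each of its possible values separately. Fix a power of two $\theta\le2U$, a resource $i$ and a class $k$. Let $\phi(o)=c_i$ if, at scale $\theta$, the option $o$ is ordinary with class $k$ on $i$. Let $\phi(o)=0$ otherwise. Put
$$b=BD^{-k},\qquad h=\min\{1,b\},\qquad\zeta=4^k\sqrt{\ell/B}.$$

*Conditions of Lemma 3.1(c).* For $k\ge1$, minimality in (5.1) gives $\phi(o)\le br/\theta$. Ordinary options have $r\le\theta$, so $\phi\le h$. On the event $\Theta=\theta$, the dry run earns at most $\theta$, so $\sum_j\phi(\tilde o_j)\le b$. Both conclusions also hold for $k=0$, because $h=1$ and the dry run is feasible.

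Moreover, $\zeta^2hb\le\zeta^2b=\ell/m^k\le\ell$. We have $\zeta h\le1$ for $k=0$ because $\ell\le B$. For $k\ge1$ we have $\zeta h\le\zeta\sqrt b\le\sqrt{\ell/m}\le1$.

*Size of the overflow.* Define
$$Y=\mathbf 1\{\Theta=\theta\}\Big(\sum_jZ_j-2^{-k}\Delta\Big)_+.$$
On $\Theta=\theta$, this is the amount by which the total proposed demand on account $(i,k)$ exceeds its capacity. Since $\zeta2^{-k}\Delta/2=7\cdot2^k\ell$, Lemma 3.1(c) gives
$$\Pr(Y>y\mid\Gamma)\le(2m)^{1-7\cdot2^k}e^{-\zeta y/2}\qquad(y\ge0).$$
Integrating, and using $1+2/\zeta\le3\sqrt{B/\ell}$, we obtain
$$\mathbb E\big[Y+\mathbf 1\{Y>0\}\mid\Gamma\big]\le3\sqrt{B/\ell}\,(2m)^{1-7\cdot2^k}.\tag{5.2}$$

*Cost of the overflow.* Suppose $\Theta=\theta$ and the account lacks room for some proposal. Then $Y>0$, and served proposals have filled the account to within one unit. So, in any arrival order, the proposals it blocks have total demand at most $Y+1$ on it. By (5.1), each unit of that demand carries reward at most $D^{k+1}\theta/B$.

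We now sum over $\theta$, $i$ and $k$. The possible values of $\theta$ add up to at most $4U$, and $mD^{k+1}\le(2m)^{4k+5}$. By (5.2), the expected blocked reward is at most
$$\frac{12U}{\sqrt{B\ell}}\sum_{k\ge0}(2m)^{4k+6-7\cdot2^k}\le\frac{12U}{\sqrt{B\ell}}\sum_{k\ge0}2^{-1-3k}\le\frac{12U}{\sqrt{B\ell}}.\qquad∎$$

Premium rewards are not bounded in terms of $\theta$, so a sum over scales would not converge. We use monotonicity in $\theta$ instead.

**Lemma 5.2.** *Given $\Gamma$, the expected total reward of blocked premium proposals is at most $(\Delta+5)e^{1-\Delta/4}\,U$.*

*Proof.* Let $s_\theta(\gamma_t)$ be the largest $\|c\|_\infty$ among the options of $\gamma_t$ that are premium at scale $\theta$, or $0$ if there are none. Put
$$S(\theta)=\sum_ts_\theta(\gamma_t),\qquad\tilde S(\theta)=\sum_ts_\theta(\tilde\gamma_t).$$
Every summand is nonincreasing in $\theta$ and takes finitely many values. The function $S+\tilde S$ depends only on $\Gamma$.

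First, $\tilde S(\Theta)\le1$. Otherwise, take the sample options attaining the maxima and scale them by $1/\tilde S(\Theta)$. This selection is feasible and earns more than $\Theta\ge\mathsf{Opt}(\tilde\gamma)$, which is impossible.

Next we claim that, for all $x>0$,
$$\Pr(S(\Theta)\ge x\mid\Gamma)\le e^{1-x/4}.\tag{5.3}$$
Among the scales with $S(\theta)+\tilde S(\theta)\ge x$, choose one that minimizes this sum, and call it $\theta_x$. It depends only on $\Gamma$. If there is no such scale, (5.3) is trivial.

Suppose $S(\Theta)\ge x$. If $\Theta\le\theta_x$, monotonicity gives $\tilde S(\theta_x)\le\tilde S(\Theta)$. If $\Theta>\theta_x$, monotonicity and the choice of $\theta_x$ force all summands to agree at the two scales. In both cases $\tilde S(\theta_x)\le1$.

Given $\Gamma$, the variable $\tilde S(\theta_x)$ is a sum of independent terms in $[0,1]$ with mean at least $x/2$. Hence
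$$\Pr(\tilde S(\theta_x)\le1\mid\Gamma)\le e\,\mathbb E\big[e^{-\tilde S(\theta_x)}\mid\Gamma\big]\le e^{1-(1-1/e)x/2},$$
which proves (5.3).

The premium proposals have total demand at most $S(\Theta)$, so none is blocked unless $S(\Theta)>\Delta$. Scaling them by $1/(1+S(\Theta))$ gives a feasible selection, so their total reward is at most $(1+S(\Theta))U$. Integrating (5.3) gives
$$\mathbb E\big[(1+S(\Theta))\mathbf 1\{S(\Theta)>\Delta\}\mid\Gamma\big]\le(\Delta+5)e^{1-\Delta/4}.\qquad∎$$

**Theorem 5.1.** *Suppose that, with budget $B-3\Delta$, algorithm $\mathsf A$ is always feasible and earns in expectation an $\alpha$ fraction of the fractional optimum on every randomly ordered input. Then Algorithm 5.1 never exceeds a budget and has competitive ratio at least*
$$\alpha-42\sqrt{\log(2m)/B}-O(1/\sqrt B).$$
*With the algorithm of Fact 5.1, it runs in polynomial time and has ratio $1-O(\sqrt{\log(2m)/B})$.*

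*Proof.* The ordinary accounts of a resource have total capacity at most $(B-3\Delta)+2\Delta$. Premium options use at most $\Delta$ more. This proves feasibility.

Reducing the budget to $B-3\Delta$ preserves at least a $1-3\Delta/B$ fraction of the optimum. By Lemma 3.1(a), the proposals therefore have expected reward at least
$$\alpha\big(1-42\sqrt{\ell/B}\big)\,\mathbb E\,\mathsf{Opt}(\gamma).$$
By Lemmas 5.1 and 5.2, blocked proposals account for at most $O(1/\sqrt B)\,\mathbb E\,U$ of this. Inequality (2.1) gives the stated ratio. The last claim follows because $B-3\Delta\ge B/2$. ∎

### 5.2 A Matching Lower Bound

**Theorem 5.2.** *There is an absolute constant $\kappa>0$ with the following property. For all $m\ge1$ and $B\ge\max\{1,\log(2m)\}$, some instance forces every online algorithm to have ratio at most $1-\kappa\sqrt{\log(2m)/B}$, even if it knows the distributions.*

The proof is in Appendix B. The same instance shows that regret plus expected violation can be $\Omega(\sqrt{T\log m})$ in the signed problem. Theorem 3.1 is thus optimal up to replacing $\log m$ by $\log(mT)$.

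## Appendix A: Proofs for Signed Constraints

*Proof of Theorem 3.1.* Take any rules that are feasible for $\mathsf{Fluid}$, and apply them to the samples to obtain $(r_t^*,c_t^*)$.

By Hoeffding's inequality, each coordinate of $\frac1T\sum_tc_t^*$ exceeds $\sqrt{2L/T}$ with probability at most $e^{-L}$. Given the samples, each coordinate of a suffix average in (3.2) exceeds the full average by more than $\sqrt{2L/u_j}$ with probability at most $e^{-L}$. Since $2\sqrt2\le3$ and all costs are at most one,
$$\Pr(G^c)\le2mTe^{-L}\le1/T.$$

Apply Lemma 3.2 with $j_0=1$ and $j_1=T$, and average over the samples. Dropping the final price term gives
$$\mathbb E\sum_j\tilde r_j\ge\sum_t\mathbb E\,r_t^*-1-1/\eta.$$
By Lemma 3.1(a), the proposals have the same expected reward. Taking the supremum over the rules bounds the regret by $1+\sqrt{T/L}\le2\sqrt T$.

Since $\sum_j\tilde r_j\le T$, Lemma 3.2 also gives
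$$\mathbb E\big[\mathbf 1_G\|\lambda_{T+1}\|_1\big]\le1+\eta T\le2T.$$
Thus $\|\lambda_{T+1}\|_1\le e^L$, except with probability $(2mT+2T)e^{-L}$. On this event, take logarithms in (3.1) and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. For every $i$,
$$\eta\sum_j(\tilde c_{j,i}-\rho_j)\le L+\log m+4\eta^2T\le6L.$$
As $\sum_j\rho_j\le6\sqrt{LT}$, the dry run has violation at most $12\sqrt{LT}$.

Finally, apply Lemma 3.1(b) with $\phi(o)=c_i$ and $\zeta=\eta$. Since $|Z_j|\le2$,
$$\Pr\Big(\sum_jZ_j\ge3\sqrt{LT}\Big)\le e^{2L-3L}=e^{-L}.$$
The real violation is therefore at most $15\sqrt{LT}$, except with probability $(2mT+2T+m)e^{-L}\le1/T$. ∎

*Proof of Corollary 3.1.* Since $\xi\le\beta\le1$, the modified costs lie in $[-1,1]^m$ and $T\ge16L$. Mix any feasible rules with the rules of margin $\beta$, giving weight $\xi/\beta$ to the latter. The mixture is feasible for the modified costs and loses at most $\xi T/\beta$ in reward. Theorem 3.1 now gives the regret bound.

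With probability at least $1-1/T$, it also bounds each coordinate of the modified total cost by $15\sqrt{LT}=\xi T/2$. Equivalently, the original total cost is at most $\mathbf 0$. ∎

## Appendix B: Proof of the Lower Bound

*Proof of Theorem 5.2.* If $N\sim\mathrm{Bin}(q,1/2)$, the Khintchine and Cauchy–Schwarz inequalities give
$$\sqrt{q/8}\le\mathbb E|N-q/2|\le\sqrt q/2.\tag{B.1}$$

*Case $m<8$.* Use one resource. Let $n=\lceil B\rceil$, and let every non-null option consume $B/n$. First come $n$ requests of reward $1$. Then come $n$ requests, each of which independently offers reward $2$ with probability $1/2$ and is otherwise null. Let $N$ count these offers.

The optimum is $n+N\le2n$. An algorithm that serves $x$ early requests earns at most
$$x+2\min\{N,n-x\}=n+N-|N-(n-x)|.$$
Here $x$ is independent of $N$, and $n/2$ is a median of $N$. By (B.1), the expected loss is at least $\sqrt{n/8}$, as required.

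*Case $m\ge8$.* We use the hypercube structure of [AWY14]. Put $z=\lfloor\log_2m\rfloor\ge3$, $n=\lceil B/z\rceil$ and $M=zn\in[B,3B]$. Index $2^z$ of the resources by $\{0,1\}^z$.

For $a\in[z]$ and $e\in\{0,1\}$, bundle $(a,e)$ has reward $1$ and consumes $B/M$ of every resource whose $a$-th bit is $e$. Serving $x_a$ bundles $(a,0)$ and $y_a$ bundles $(a,1)$ for each $a$ is feasible exactly when
$$\sum_a\max\{x_a,y_a\}\le M.$$

First come $M$ requests, each offering a choice among all bundles $(a,0)$. Then, for each $a$, come $2n$ requests, each of which independently offers $(a,1)$ with probability $1/2$. Let $N_a$ count these offers.

The optimum is at most $2M$ and at least $M+\min\{M,\sum_aN_a\}$. By (B.1), its mean is at least $2M-\sqrt{2M}/4$.

An online algorithm earns
$$\sum_a\max\{x_a,y_a\}+\sum_a\min\{x_a,y_a\}\le M+\sum_a\min\{x_a,N_a\}.$$
The vector $x$ is independent of the $N_a$ and satisfies $\sum_ax_a\le zn$. The function $x_a\mapsto\mathbb E\min\{x_a,N_a\}$ is concave and nondecreasing. So the expected reward is at most
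$$M+z\,\mathbb E\min\{n,N_1\}\le2M-\sqrt{zM}/4.$$
The ratio is therefore at most $1-(\sqrt z-\sqrt2)/(8\sqrt M)$, which proves the theorem. ∎

For the signed problem, take $B=M$ and $T=3M$ in the second construction, and subtract $1/3$ from every cost coordinate of every option. Then $\sum_a\max\{x_a,y_a\}$ is at most $M$ plus the violation. The same calculation shows that regret plus expected violation is at least $(\sqrt z-\sqrt2)\sqrt{T/3}\,/4$.
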